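# Universality and Computational Limits of Structured Decompositions of Multi-View Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SLIDE model of Gaynanova and Li represents multi-view data through orthogonal components, each present in a prescribed subset of the views. We ask what remains to be determined once this structure is fixed. For a noise-free signal with two views, four rank inequalities decide whether a decomposition exists, and the irredundant decompositions form a Grassmannian. With three views, the possible directions of a single individual score can form an arbitrary real projective variety defined over the rationals. Deciding existence is then complete for the existential theory of the reals. For least squares fitting, the same universality and completeness hold already with two views. Moreover, it is NP-hard to compute the proportion of variance explained by the best two-view fit to within an absolute constant. In each hardness result, the number of views is the smallest possible.

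## 1 Introduction

When several types of measurements are taken on the same subjects, it is natural to ask which patterns of variation belong to which sources. Linked component models answer this through low-rank factorizations. JIVE separates shared from individual variation (Lock et al., 2013), and later methods also allow sharing by only some of the views (Prothero et al., 2022; Yi et al., 2022). The SLIDE model of Gaynanova and Li (2017) requires all scores to be mutually orthogonal. A binary structure matrix $S$ records the views in which each score is present.

Gaynanova and Li treat the choice of $S$ as the main computational obstacle. They count the structures, reduce them to a short list, and fit each by alternating minimization, which reaches a partial optimum. For a fixed number of views, however, their count is polynomial in the rank. This leads to a question about a single structure: *given $S$, what can the set of decompositions, or of best fits, look like, and can it be found?*

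One part of this question concerns identifiability. Gaynanova and Li prove that every signal has a decomposition with some structure. They also give a sufficient condition for uniqueness and discuss its failure for two views. Yi et al. (2022) illustrate non-uniqueness for three views. We are not aware of any result on how complicated the ambiguity can be. We show that for three views it is unrestricted, even when $S$ is known.

The other part concerns computation. Fitting SLIDE is a special case of maximizing a sum of heterogeneous quadratic forms over orthonormal frames (Bolla et al., 1998). Gilman et al. (2022) give a semidefinite relaxation of that problem which is tight near generic commuting instances. NP-hardness is known on Grassmann, Stiefel and flag manifolds for general quadratic objectives or with added linear constraints (Lai et al., 2024, 2025; Tang et al., 2026). It is also known for factor analysis with a growing number of variable-specific terms (Tunçel et al., 2022). These results do not cover SLIDE with a fixed number of views. With two views, its objective is a *linear* function of two commuting projections of given ranks. We show that even this problem cannot be solved to a fixed accuracy in polynomial time, unless $\mathrm P=\mathrm{NP}$.

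Our contributions are thus (i) a universality theorem for exact decompositions of three views, (ii) a universality theorem for least squares fits of two views, and (iii) the complexity classification in Table 1.

| Views | Does a signal have structure $S$? | Best fit with structure $S$ |
|---|---|---|
| $d=1$ | one rank inequality | singular value decomposition |
| $d=2$ | four rank inequalities | $\exists\mathbb R$-complete; NP-hard to a fixed accuracy |
| fixed $d\ge3$ | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete; residual NP-hard to approximate within any factor |

Table 1: Complexity of SLIDE with a given structure.

### 1.1 Notation

We write $\operatorname{col}(M)$, $\|M\|_F$ and $\|M\|_2$ for the column space, Frobenius norm and spectral norm of $M$. Semicolons denote vertical stacking, and $\mathbf 1$ is a vector of ones. A real subspace $L$ is *neutral* for $M$ if $a^\top Mb=0$ for all $a,b\in L$.

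The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of integer polynomial equations and inequalities. It contains NP (Schaefer et al., 2024).

### 1.2 Paper Organization

Section 2 treats exact decompositions and Section 3 treats least squares fitting. Section 4 discusses the scope of the results. All proofs are in Appendix A.

## 2 Decompositions with a Given Structure

Let $Z=[Z_1\dots Z_d]$ with $Z_i\in\mathbb R^{n\times p_i}$. Up to equivalence, a structure $S$ is a list of ranks $r_b$ indexed by the nonempty sets $b\subseteq\{1,\dots,d\}$, with $r=\sum_br_b\le n$. We abbreviate $r_{\{1,2\}}$ to $r_{12}$, and similarly for other sets.

**Definition 1.** *A decomposition of $Z$ with structure $S$ is a representation*
$$Z_i=\sum_{b\ni i}U_bV_{i,b}^\top,\qquad i=1,\dots,d,\tag{1}$$
*where $U_b\in\mathbb R^{n\times r_b}$ and $U=[U_b]_b$ has orthonormal columns. It is proper if each $V_{i,b}$ with $i\in b$ has full column rank.*

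Properness is the requirement in part 1 of Theorem 1 of Gaynanova and Li (2017). We identify decompositions that differ by rotations within the blocks $U_b$.

Put $K_i=\operatorname{col}(Z_i)^\perp$. Since $V_{i,b}=Z_i^\top U_b$, a decomposition is the same as a family of mutually orthogonal spaces $\mathcal U_b=\operatorname{col}(U_b)$ of dimensions $r_b$ such that
$$\operatorname{col}(Z)\subseteq\bigoplus_b\mathcal U_b,\qquad \mathcal U_b\subseteq K_i\quad\text{for }i\notin b.\tag{2}$$
It is proper exactly when $\mathcal U_b\cap K_i=\{0\}$ for all $i\in b$.

### 2.1 Existence and Identifiability for Two Views

The two-view case is elementary and serves as a benchmark. The invariance of the shared rank in part 2 below is essentially contained in Appendix A of Gaynanova and Li (2017).

**Proposition 1.** *Let $d=2$, $\rho_i=\operatorname{rank}(Z_i)$, $\rho=\operatorname{rank}(Z)$, $c=\operatorname{rank}(Z_1^\top Z_2)$ and $g=\rho+c-\rho_1-\rho_2$.*

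1. *A decomposition with structure $S$ exists if and only if*
$$\rho_1\le r_{12}+r_1,\qquad \rho_2\le r_{12}+r_2,\qquad \rho\le r,\qquad c\le r_{12}.$$
2. *A proper decomposition with $r=\rho$ exists if and only if $(r_{12},r_1,r_2)=(c,\ \rho_1-c+a,\ \rho_2-c+g-a)$ for some $0\le a\le g$. These decompositions are parametrized by the $a$-dimensional subspaces of $\mathbb R^g$.*

### 2.2 Existence and Identifiability for Three Views

For symmetric matrices $B_1,\dots,B_s\in\mathbb Z^{q\times q}$ with $q\ge2$, define
$$\mathcal X=\{[x]\in\mathbb{RP}^{q-1}:\ x^\top B_jx=0,\ j=1,\dots,s\},\tag{3}$$
where $[x]$ is the line through $x\neq0$. By the Veronese embedding, every real projective variety defined over $\mathbb Q$ is isomorphic to such a set.

**Theorem 1.** *From $B_1,\dots,B_s$ one can construct in polynomial time an integer signal $Z=[Z_1\ Z_2\ Z_3]$ and a structure $S$, with $r_1=r_2=0$, $r_3=1$ and $r=\operatorname{rank}(Z)$, such that:*

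1. *A unit vector $u$ is the individual score in some decomposition of $Z$ with structure $S$ if and only if $u=(x;0)$ with $[x]\in\mathcal X$.*
2. *Every decomposition of $Z$ with structure $S$ is proper.*

For example, the equation $2x_1^2=x_2^2$ gives an integer signal whose individual score has exactly two possible directions, both irrational. The equation $x_1^2+x_2^2=x_3^2$ gives a circle of directions. Other equations give singular sets, or sets with components of different dimensions.

**Remark 1.** *Theorem 1 and part 2 of Proposition 1 both concern proper decompositions with $r=\operatorname{rank}(Z)$, so the contrast between them is not caused by redundant components. Nor is it removed by pre-processing. Rescaling a view leaves (2) unchanged, and passing to the centered signal $[Z;-Z]$ replaces each score $u$ by $(u;-u)/\sqrt2$.*

### 2.3 Connections to Other Universality Results

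Universality theorems of this kind go back to Mnëv (1988). The closest is that of Reineke (2013), who realizes every projective variety as a set of subspaces compatible with given linear maps. There the number of maps grows with the variety. In Theorem 1 only three subspaces are given, and the unknown spaces interact only through orthogonality.

Our proof uses the classical inertia bound for neutral subspaces of a Hermitian pencil; see Rodman and Šemrl (2011). We arrange the three views so that the bound is tight along the whole pencil. Every possible individual score must then satisfy
$$\|x\|_2^2+\sum_{j=1}^s\frac{2j(j^2+1)}{j^2-t^2}\,x^\top B_jx\ \ge\ 0\qquad\text{for all real }t\notin\{\pm1,\dots,\pm s\}.\tag{4}$$
A nonnegative rational function has no simple real poles, so (4) enforces all $s$ equations at once.

## 3 Model Fitting with a Given Structure

For data $X=[X_1\dots X_d]$, let $\operatorname{RSS}(X,S)$ be the minimum of $\|X-Z\|_F^2$ over all $Z$ of the form (1). This is problem (9) of Gaynanova and Li (2017). We call a minimizing $Z$ a *best fit*. For $d=2$, the model is also JIVE with orthogonal individual scores.

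For fixed $U$, the unique optimal fit of view $i$ is $P_iX_i$, where $P_i$ projects onto $\bigoplus_{b\ni i}\mathcal U_b$. If $U_\emptyset$ completes $U$ to an orthogonal matrix, the resulting loss is
$$\sum_{b\subseteq\{1,\dots,d\}}\ \sum_{i\notin b}\|X_i^\top U_b\|_F^2.\tag{5}$$

We call data *balanced* if the entries lie in $\{-1,0,1\}$, the columns are centered, and the views have equal Frobenius norms. The usual standardization only multiplies such data by a constant.

### 3.1 The Set of Best Fits

**Theorem 2.** *From $B_1,\dots,B_s$ one can construct balanced data $X=[X_1\ X_2]$, a structure $S$ and an integer $\tau$ such that:*

1. *$\operatorname{RSS}(X,S)\ge\tau$, with equality if and only if $\mathcal X\ne\emptyset$.*
2. *If $\mathcal X\ne\emptyset$, the set of best fits is homeomorphic to $\mathcal X$. In each best fit, the nonzero loading columns of each view are linearly independent.*

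*The construction takes time polynomial in $q$, $s$ and the largest absolute entry of the $B_j$.*

**Remark 2.** *The independence in part 2 is the identifiability condition of Gaynanova and Li (2017). Every best fit can therefore satisfy that condition while the set of best fits is arbitrarily complicated.*

The proof encodes neutral subspaces as best fits. In its simplest instance, the best fits correspond to the independent sets of a given size in a graph. The analogy between independent sets and neutral subspaces is developed by Bei et al. (2021).

### 3.2 Exact and Approximate Computation

**Corollary 1.** *Fix the number of views $d$, and let the inputs be rational.*

1. *For $d\ge3$, deciding whether $Z$ has a decomposition with structure $S$ is $\exists\mathbb R$-complete, whether or not properness is required. Hence approximating $\operatorname{RSS}(X,S)$ within any finite factor is NP-hard.*
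2. *For $d\ge3$, deciding whether an individual score has more than one possible direction is $\exists\mathbb R$-hard, even if a decomposition with structure $S$ is known to exist.*
3. *For $d\ge2$, deciding whether $\operatorname{RSS}(X,S)\le\tau$ is $\exists\mathbb R$-complete.*

Exact hardness could be caused by differences in loss that are too small to matter in data analysis. The next result shows that it persists on the scale of the total variance.

**Theorem 3.** *There is an absolute constant $\delta>0$ such that, for balanced two-view data, it is NP-hard to compute the proportion of explained variance*
$$1-\operatorname{RSS}(X,S)/\|X\|_F^2$$
*to within additive error $\delta$.*

Thus neither the residual nor the explained variance has a polynomial-time approximation scheme, unless $\mathrm P=\mathrm{NP}$.

The difficulty in the proof is that two bounded matrices must force a nearly optimal subspace to describe a discrete assignment. Giving each variable its own eigenvalue would create vanishing eigenvalue gaps. Instead, we give each clause of a Boolean formula its own action of one group with Kazhdan's property (T). The idea of obtaining expansion in many copies of a finite linear group from matrices over a polynomial ring is taken from Kassabov (2007).

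## 4 Discussion

For a fixed number of views, there are only polynomially many SLIDE structures, but fitting one of them is intractable in the worst case. The transition occurs at three views for exact signals and at two views for general data. These results do not conflict with good performance of alternating minimization on well-separated signals.

The total rank must grow in our constructions. For fixed $r$, the condition $\operatorname{RSS}(X,S)\le\tau$ involves a bounded number of quadratic constraints on $U$, so it is decidable in polynomial time (Grigoriev and Pasechnik, 2005). On the other hand, our proofs allow zero rows to be appended. The hardness results therefore hold with $r\le n^\epsilon$ for any fixed $\epsilon>0$.

The constant $\delta$ from our proof is small, and we have not optimized it. In the other direction, one can fit a single view by its truncated singular value decomposition, and the best of these $d$ fits explains at least $1/d$ of the optimal explained variance. The best achievable ratio remains to be determined. Our results also leave open two-view fitting with bounded shared rank, and two-view JIVE without orthogonality between individual scores.

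## A Technical Proofs

### A.1 Proof of Proposition 1

*Proof.* **Part 1.** Necessity follows from (1), since $Z_1^\top Z_2=V_{1,12}V_{2,12}^\top$.

For sufficiency, fix an $r$-dimensional space containing $\operatorname{col}(Z)$, and take all orthogonal complements within it. Let $W_i=\operatorname{col}(Z_i)$. The space $O_1=W_1\cap K_2$ has dimension $\rho_1-c$, and $\dim K_2=r-\rho_2\ge r_1$. Choose $\mathcal U_1\subseteq K_2$ of dimension $r_1$ that either contains $O_1$ or is contained in it. Then
$$\dim(K_1\cap\mathcal U_1^\perp)=r-\dim(W_1+\mathcal U_1)=\min(r-\rho_1,\ r-r_1-c)\ge r_2.$$
Choose $\mathcal U_2$ of dimension $r_2$ in this intersection, and put $\mathcal U_{12}=(\mathcal U_1+\mathcal U_2)^\perp$.

**Part 2.** Work within $\operatorname{col}(Z)$, so that $K_1\cap K_2=\{0\}$. Properness then means $\mathcal U_{12}\cap K_i=\{0\}$ for $i=1,2$, or equivalently
$$\mathcal U_2=K_1\cap\mathcal U_1^\perp,\qquad \mathcal U_1=K_2\cap\mathcal U_2^\perp.$$
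Thus $\mathcal U_1$ and $\mathcal U_2$ are mutual annihilators for the inner product on $K_2\times K_1$. The two kernels of this pairing are $O_1$ and $O_2=W_2\cap K_1$, of dimensions $\rho_1-c$ and $\rho_2-c$. The induced pairing of the $g$-dimensional spaces $K_2/O_1$ and $K_1/O_2$ is nondegenerate. Hence $\mathcal U_1/O_1$ is an arbitrary subspace of some dimension $a$, and it determines $\mathcal U_2/O_2$, of dimension $g-a$. $\square$

### A.2 Proof of Theorem 1

*Proof.* **Construction.** Increase $s$ by one, relabel the given matrices as $B_2,\dots,B_s$, and put $B_1=-\sum_{j\ge2}jB_j$. This leaves $\mathcal X$ unchanged and gives $\sum_jjB_j=0$. Define
$$H=\begin{pmatrix}0&I_q\\I_q&0\end{pmatrix},\qquad M_0=\begin{pmatrix}I_q&0\\0&-I_{q-1}\end{pmatrix},\qquad M_j=\begin{pmatrix}jH&H\\-H&jH\end{pmatrix}.$$
The matrix $M=\operatorname{diag}(M_0,\dots,M_s)$ has order $e=2\ell+1$, where $\ell=q-1+2qs$.

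Define $F\in\mathbb Z^{e\times q}$ as follows. Block $0$ of $Fx$ is $(x;0)$, and block $j$ is $(y_j;0)$ with $y_j=(x;B_jx)$. Then
$$F^\top MF=I_q+2\sum_jjB_j=I_q.$$
Put $G_1=F^\top M^\top$, $G_2=F^\top M$ and $R_i=I_e-FG_i$. Since $G_iF=I_q$, the kernel of $R_i$ is $\operatorname{col}(F)$. Expanding the product gives $R_1^\top MR_2=M-G_1^\top G_2$.

With $n=q+3e$, define the $n\times e$ matrices
$$\Phi_1=\begin{pmatrix}G_1\\R_1\\0\\0\end{pmatrix},\qquad \Phi_2=\begin{pmatrix}G_2\\MR_2\\R_2\\0\end{pmatrix},\qquad \Phi_3=\begin{pmatrix}F^\top\\I\\I-M^\top\\I\end{pmatrix}.$$
They satisfy
$$\Phi_1^\top\Phi_2=M,\qquad \Phi_3^\top\Phi_1=\Phi_3^\top\Phi_2=I,\qquad \Phi_1Fx=\Phi_2Fx=(x;0).\tag{A.1}$$
In particular, all three are injective. Let
$$Z_1=I-\Phi_3\Phi_1^\top,\qquad Z_2=I-\Phi_3\Phi_2^\top,\qquad Z_3=I-\Phi_1\Phi_3^\top.$$
By (A.1), $\Phi_i^\top Z_i=0$, and $Z_i$ is the identity on $\ker\Phi_i^\top$. Hence $K_i=\operatorname{col}(\Phi_i)$.

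If $\Phi_1a=\Phi_2b$, then (A.1) gives $a=b$, and the third block gives $b\in\operatorname{col}(F)$. Using also the fourth block, we obtain
$$K_1\cap K_2=\{(x;0):x\in\mathbb R^q\},\qquad K_1\cap K_3=K_2\cap K_3=\{0\}.\tag{A.2}$$
Thus $\operatorname{rank}(Z)=n$. The structure is
$$r_1=r_2=0,\qquad r_3=1,\qquad r_{12}=r_{13}=r_{23}=\ell,\qquad r_{123}=n-3\ell-1.$$

**Part 1: Necessity.** Take a decomposition with this structure. By (2) and (A.2), its individual score is $u=(x;0)=\Phi_1f=\Phi_2f$, where $f=Fx$. There are also $\ell$-dimensional spaces $L_i\subseteq\mathbb R^e$ with
$$\mathcal U_{23}=\Phi_1L_1,\qquad \mathcal U_{13}=\Phi_2L_2,\qquad \mathcal U_{12}=\Phi_3L_3.$$
Orthogonality to $\mathcal U_{12}$ places $L_1$, $L_2$ and $f$ in $L_3^\perp$, which has dimension $\ell+1$. Since $u$ is orthogonal to $\mathcal U_{23}$ and $\mathcal U_{13}$, the vector $f$ lies in neither $L_1$ nor $L_2$. Therefore
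$$L_3^\perp=L_1\oplus\mathbb Rf=L_2\oplus\mathbb Rf.\tag{A.3}$$
It follows that $\Phi_1L_1$ is orthogonal to $\Phi_2L_3^\perp$. By (A.1), $L_1$ is neutral for $M$, and $a^\top Mf=0$ for all $a\in L_1$. In the same way, $L_2$ is neutral for $M$.

For real $t$, consider the Hermitian matrix
$$M(t)=\tfrac12(M+M^\top)+\tfrac{\mathrm it}2(M-M^\top)=M_0\oplus\bigoplus_{j=1}^s\begin{pmatrix}j&\mathrm it\\-\mathrm it&j\end{pmatrix}\otimes H.$$
Let $t\notin\{\pm1,\dots,\pm s\}$. Since $H$ has $q$ eigenvalues of each sign, $M(t)$ has $\ell+1$ positive and $\ell$ negative eigenvalues.

The form $M(t)$ vanishes on the complex span of $L_1$, and $w=M(t)^{-1}Mf$ is $M(t)$-orthogonal to that span. If $w^*M(t)w<0$, adjoining $w$ would give a nonpositive subspace of dimension $\ell+1$. That subspace would meet the positive eigenspace nontrivially in $\mathbb C^{2\ell+1}$, which is impossible. Hence
$$(Mf)^\top M(t)^{-1}Mf\ge0.$$
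Block $0$ contributes $\|x\|_2^2$. Block $j$ of $Mf$ is $(j;-1)\otimes Hy_j$, and it contributes
$$\frac{j(j^2+1)}{j^2-t^2}\,y_j^\top Hy_j=\frac{2j(j^2+1)}{j^2-t^2}\,x^\top B_jx.$$
This proves (4). Letting $t$ tend to $j$ from both sides gives $x^\top B_jx=0$ for every $j$.

**Part 1: Sufficiency.** Let $[x]\in\mathcal X$ with $\|x\|_2=1$, and put $f=Fx$. Let the columns of $O$ be an orthonormal basis of $x^\perp$, and define
$$N_0=\{(Oz;z):z\in\mathbb R^{q-1}\},\qquad N=\{(\alpha x;z):\alpha\in\mathbb R,\ z\perp x\}.$$
The space $N_0$ is neutral for $M_0$ and is $M_0$-orthogonal to $(x;0)$. The space $N$ has dimension $q$, is neutral for $H$, and contains every $y_j$.

Consequently, $L=N_0\oplus\bigoplus_{j=1}^s(N\oplus N)$ has dimension $\ell$ and is neutral for $M$. Moreover, $a^\top Mf=f^\top Ma=0$ for $a\in L$, and $f\notin L$ because $f^\top Mf=1$. By (A.1), the spaces
$$\mathcal U_3=\mathbb R(x;0),\qquad \mathcal U_{23}=\Phi_1L,\qquad \mathcal U_{13}=\Phi_2L,\qquad \mathcal U_{12}=\Phi_3\big((L+\mathbb Rf)^\perp\big)$$
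are mutually orthogonal and have the required dimensions. Take $\mathcal U_{123}$ to be the orthogonal complement of their sum.

**Part 2.** We use the notation of the necessity argument. By (A.2), properness can fail only through $\mathcal U_{23}\cap K_2$, $\mathcal U_{13}\cap K_1$ or $\mathcal U_{123}\cap K_i$.

A vector in either of the first two intersections is $(x';0)$ with $Fx'$ in $L_1$ or $L_2$. Neutrality gives $\|x'\|_2^2=(Fx')^\top MFx'=0$.

Suppose $\Phi_ia\in\mathcal U_{123}$ with $i\in\{1,2\}$. Then $a\perp L_3$, so by (A.3) the vector $\Phi_ia$ lies in the sum of the other score spaces and is zero. Finally, if $\Phi_3a\in\mathcal U_{123}$, then $a\perp L_1+\mathbb Rf$. Thus $a\in L_3$, and $\Phi_3a\in\mathcal U_{12}\cap\mathcal U_{123}=\{0\}$. $\square$

### A.3 A Construction with Two Views

Let $B\in\mathbb Z^{m\times m}$ be symmetric, with absolute row sums at most an integer $\beta$. Partition the coordinates into $g$ groups, and fix $1\le k\le m$. We call $L\subseteq\mathbb R^m$ *admissible* if it has dimension $k$, is neutral for $B$, and is the direct sum of its intersections with the $g$ coordinate groups.

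**Lemma 1.** *In time polynomial in $m$ and $\beta$, one can construct balanced two-view data $X$, a structure $S$, and integers $\tau$ and $n_0>0$ with the following properties. For every choice of scores, the loss (5) equals $\tau+2n_0\mathcal E$ with $\mathcal E\ge0$. Moreover:*

1. *There is a continuous bijection from the admissible subspaces to the fits with $\mathcal E=0$. In these fits, the nonzero loading columns of each view are linearly independent.*
2. *We have $\|X\|_F^2=O(n_0m)$. For every choice of scores there is an orthogonal projection $\Pi$, block diagonal with respect to the groups, such that*
$$\operatorname{tr}\Pi\ge k-O(\mathcal E),\qquad \|\Pi B\Pi\|_F^2=O(\mathcal E).$$
*The implied constants depend only on $\beta$ and $g$.*

*Proof.* **Construction.** A symmetric integer matrix $D$ with $D_{ii}\ge\sum_{j\ne i}|D_{ij}|$ can be written as $TT^\top$, where $T$ has entries in $\{-1,0,1\}$. Indeed, take $|D_{ij}|$ columns $e_i+\operatorname{sign}(D_{ij})e_j$ for each $i<j$, and complete the diagonal with columns $e_i$. There are at most $\operatorname{tr}D$ columns.

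Let $\Lambda$ be diagonal, with value $\beta+a$ on group $a\in\{1,\dots,g\}$. The factorization above gives $\Gamma\in\{-1,0,1\}^{h\times m}$ with
$$\Gamma^\top\Gamma=B+\Lambda-I.$$
Put $n_0=2m+h$. For $u_0=(v;y;w)\in\mathbb R^m\oplus\mathbb R^h\oplus\mathbb R^m$, define positive semidefinite integer matrices $C_b$ by
$$\begin{aligned}
u_0^\top C_{12}u_0&=(v-w)^\top\Lambda(v-w)+\|y-\Gamma v\|_2^2,\\
u_0^\top C_{\emptyset}u_0&=\|\Lambda v+w\|_2^2+\|y-\Gamma v\|_2^2,\\
u_0^\top C_{1}u_0&=w^\top(I+\Lambda)w,\\
u_0^\top C_{2}u_0&=v^\top(\Lambda+\Lambda^2)v+2\|y-\Gamma v\|_2^2.
\end{aligned}$$
Expanding the squares shows that
$$C_{12}+C_\emptyset=C_1+C_2.\tag{A.4}$$

Let $t$ be one more than the largest absolute row sum of $C_1-C_{12}$ and $C_2-C_{12}$, and put $t_i=t+\operatorname{tr}(C_i)/n_0$. Use the same factorization to write
$$\widetilde X_1\widetilde X_1^\top=n_0(C_2-C_{12}+t_1I),\qquad \widetilde X_2\widetilde X_2^\top=n_0(C_1-C_{12}+t_2I).$$
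Both matrices are positive definite, and their traces agree. Hence the data $X_i=[\widetilde X_i;-\widetilde X_i]$ are balanced, and they remain so if zero rows are appended. Set
$$r_{12}=k,\qquad r_1=m+h-k,\qquad r_2=m-k.$$

After an orthogonal change of sample coordinates, $X_i=\sqrt2\,[\widetilde X_i;0]$. Write a unit vector as $u=(u_0;z)$, and let $t_b=\sum_{i\in b}t_i$. By (A.4), for all four sets $b$,
$$\frac1{2n_0}\sum_{i\notin b}\|X_i^\top u\|_2^2=u_0^\top C_bu_0+t_b\|z\|_2^2-t_b+u_0^\top\{(t_1+t_2)I-C_{12}\}u_0.$$
Sum this identity over the columns of $[U\ U_\emptyset]$. The loss is $\tau+2n_0\mathcal E$, where
$$\tau=2n_0\{t_1m+t_2(m+h)-\operatorname{tr}C_{12}\},\qquad \mathcal E=\sum_b\ \sum_{u\text{ a column of }U_b}\big(u_0^\top C_bu_0+t_b\|z\|_2^2\big).$$

**Part 1.** Suppose $\mathcal E=0$. Then $\mathcal U_1\subseteq\{(v;y;0;0)\}$ and $\mathcal U_2\subseteq\{(0;0;w;0)\}$, each with codimension $k$. All scores have $z=0$, and their number is $n_0-k$. Hence there are $k$-dimensional spaces $L,L'$ with
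$$\mathcal U_{12}=\{(v;\Gamma v;v;0):v\in L\},\qquad \mathcal U_\emptyset=\{(v;\Gamma v;-\Lambda v;z):v\in L',\ z\text{ arbitrary}\}.$$
Orthogonality to $\mathcal U_1$ gives $\dim(L+L')\le k$, so $L'=L$. Orthogonality to $\mathcal U_2$ gives $\dim(L+\Lambda L)\le k$. Thus $L$ is $\Lambda$-invariant, which means that it splits over the groups. Finally, $\mathcal U_{12}\perp\mathcal U_\emptyset$ says that $L$ is neutral for $I+\Gamma^\top\Gamma-\Lambda=B$.

Conversely, let $L$ be admissible. Define $\mathcal U_{12}$ and $\mathcal U_\emptyset$ as above with $L'=L$. Take $\mathcal U_1$ to be the complement of $\{(v;\Gamma v):v\in L\}$ in the $(v,y)$-coordinates, and $\mathcal U_2$ the complement of $L$ in the $w$-coordinates. These are the only possible choices. They give $\mathcal E=0$ and depend continuously on $L$.

Since $\operatorname{col}(X_i)=\{z=0\}$, the loadings $X_i^\top[U_{12}\ U_i]$ have full column rank. The fitted view $i$ therefore has column space $\mathcal U_{12}\oplus\mathcal U_i$. The intersection of these two spaces recovers $\mathcal U_{12}$, and hence $L$.

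**Part 2.** For bounded $\beta$ and $g$, we have $h=O(m)$, and $\Lambda$, $\Gamma$ and the $C_b$ have bounded absolute row and column sums. Thus $t_i=O(1)$ and $\|X\|_F^2=O(n_0^2)=O(n_0m)$.

Write $A\approx A'$ when $\|A-A'\|_F^2=O(\mathcal E)$. This relation is preserved under multiplication by matrices of bounded spectral norm. Split $U_b$ into row blocks $U_b^v,U_b^y,U_b^w,U_b^z$, each of spectral norm at most one. Since $\Lambda\succeq I$ and $t_i\ge1$, the formula for $\mathcal E$ gives
$$\begin{gathered}
U_{12}^w\approx U_{12}^v,\qquad U_{12}^y\approx\Gamma U_{12}^v,\qquad U_{12}^z\approx0,\\
U_\emptyset^w\approx-\Lambda U_\emptyset^v,\qquad U_\emptyset^y\approx\Gamma U_\emptyset^v,\qquad U_1^w\approx0,\qquad U_2^v\approx0.
\end{gathered}$$
Put $P=U_{12}^v(U_{12}^v)^\top$ and $P'=U_\emptyset^v(U_\emptyset^v)^\top$. The $(v,w)$ block of $\sum_bU_bU_b^\top=I$ gives $P\approx P'\Lambda$. Transposing gives $P\approx\Lambda P'$, so $\Lambda P\approx P\Lambda$. Distinct values of $\Lambda$ differ by at least one. Therefore $P\approx D$, where $D$ is the block diagonal part of $P$.

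Next, $U_{12}^\top U_\emptyset=0$ gives $(U_{12}^v)^\top BU_\emptyset^v\approx0$. Hence $PBP'\Lambda\approx0$, and so $DBD\approx0$.

Let $\gamma=\|2I+\Gamma^\top\Gamma\|_2$, and let $\Pi$ be the spectral projection of $D$ for $[1/(4\gamma),\infty)$. It is block diagonal, and $\|\Pi B\Pi\|_F\le(4\gamma)^2\|DBD\|_F$.

Finally, $U_{12}^\top U_{12}=I_k$ gives
$$(U_{12}^v)^\top(2I+\Gamma^\top\Gamma)U_{12}^v\approx I_k.$$
All but $O(\mathcal E)$ eigenvalues of the left side are at least $1/2$. Thus $P$ has at least $k-O(\mathcal E)$ eigenvalues that are at least $1/(2\gamma)$. Since $P\approx D$, the Hoffman–Wielandt inequality gives $\operatorname{tr}\Pi\ge k-O(\mathcal E)$. $\square$

### A.4 Proof of Theorem 2

*Proof.* We may assume that $\mathcal X$ contains no projective line. To arrange this, replace $x$ by a symmetric matrix $Y$ whose $2\times2$ minors vanish and which satisfies $\{\operatorname{tr}(B_jY)\}^2=0$ for all $j$. After doubling, these quadratic forms have integer matrices. Their projective zero set is homeomorphic to $\mathcal X$ through $[x]\mapsto[xx^\top]$. It contains no line, because the sum of two nonproportional symmetric rank-one matrices has rank two.

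Let $N=sq$. Take $N$ *positive* groups and $N-1$ *negative* groups, each a copy of $\mathbb R^q$. Define $B$ as follows:

- Each $B_j$ is the diagonal block of $q$ of the positive groups.
- The block between any positive group and any negative group is $I_q$.
- All other blocks are zero.

Put $k=(N-1)q+1$. Consider an admissible space with parts $L_a^+$ and $L_{a'}^-$. Let $L^+=\sum_aL_a^+\subseteq\mathbb R^q$ and $\ell=\dim L^+$. Neutrality gives $L_{a'}^-\perp L^+$, so every summand on the left of
$$\sum_a(\ell-\dim L_a^+)+\sum_{a'}(q-\ell-\dim L_{a'}^-)=\ell-1\tag{A.5}$$
is nonnegative. Hence $\ell\ge1$, and fewer than $q$ of the $L_a^+$ differ from $L^+$. Since each $B_j$ occurs $q$ times, $L^+$ is neutral for every $B_j$.

As $\mathcal X$ contains no line, $L^+=\mathbb Rx$ with $[x]\in\mathcal X$. Now (A.5) forces $L_a^+=\mathbb Rx$ and $L_{a'}^-=x^\perp$ for all $a,a'$. Conversely, these formulas define an admissible space for every $[x]\in\mathcal X$.

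Lemma 1 now gives a continuous bijection from the compact set $\mathcal X$ to the fits with loss $\tau$, which is therefore a homeomorphism. The minimum of (5) is attained by compactness, so it exceeds $\tau$ when $\mathcal X$ is empty. $\square$

### A.5 Proof of Corollary 1

*Proof.* The decision problems in parts 1 and 3 lie in $\exists\mathbb R$, since their constraints are polynomial in $U$ and $V$. Properness is expressed by the existence of left inverses of the $V_{i,b}$.

Abrahamsen et al. (2022) prove that the following problem is $\exists\mathbb R$-complete: decide whether equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ have a solution with all variables in $[1/2,2]$. Replace these equations by
$$(x_i-x_0)^2=0,\qquad (x_i+x_j-x_l)^2=0,\qquad x_ix_j=x_0^2,$$
and add $(2x_i-x_0)(2x_0-x_i)=y_i^2$ for every $i$. If $x_0=0$, the added equations force all variables to vanish. If $x_0=1$, they say that $x_i\in[1/2,2]$. Thus deciding whether (3) is nonempty is $\exists\mathbb R$-hard, even with bounded coefficients.

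Theorem 1 gives part 1 for $d=3$. For larger $d$, repeat the first view and the first row of $S$. Any finite-factor approximation decides whether $\operatorname{RSS}(Z,S)=0$.

For part 2, add a variable and require its product with every old variable to vanish. This adjoins exactly one point to $\mathcal X$, and Theorem 1 applies.

Part 3 follows from Theorem 2 for $d=2$, and from part 1 with $\tau=0$ for $d\ge3$. $\square$

### A.6 Proof of Theorem 3

We use two published results.

**(F)** (Feige, 1998, Proposition 2.1.2.) Consider formulas with three literals per clause in which each variable occurs five times. For some $\eta>0$, it is NP-hard to distinguish satisfiable formulas from those for which every assignment violates at least a fraction $\eta$ of the clauses.

**(T)** (Ershov and Jaikin-Zapirain, 2010, Theorem 1.1; the commutative case is due to Shalom and Vaserstein.) The group $\mathrm{EL}_3(\mathbb Z[\xi])$ has property (T). It is generated by the twelve matrices $I+E_{ij}$ and $I+\xi E_{ij}$ with $i\ne j$, where $E_{ij}$ are the matrix units. Thus there is an absolute $\kappa>0$ such that, in any unitary representation, every vector is moved by some generator by at least $\kappa$ times its distance from the invariant vectors.

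*Proof.* **Permutations.** Take a formula as in (F) with $\nu\ge2$ clauses. Choose a prime $p_0\in[\nu,2\nu]$, and label the clauses by distinct elements $\mu\in\mathbb F_{p_0}$. Let $\Omega$ be the set of points of the projective plane over $\mathbb F_{p_0}$, and put $N=\nu|\Omega|=O(\nu^3)$.

The group in (T) acts on pairs $(\mu,\omega)$: it fixes $\mu$ and acts on $\omega\in\Omega$ after the substitution $\xi=\mu$. Let $T_1,\dots,T_{12}$ be the $N\times N$ permutation matrices of the generators.

The group $\mathrm{SL}_3(\mathbb F_{p_0})$ is generated by elementary matrices and is doubly transitive on $\Omega$. By interpolation, evaluation at two distinct labels maps $\mathrm{EL}_3(\mathbb Z[\xi])$ onto $\mathrm{SL}_3(\mathbb F_{p_0})^2$. A matrix commuting with all $T_j$ is constant on the orbits of pairs of indices. It therefore has the form
$$\Theta\otimes I_\Omega+\Theta'\otimes\mathbf 1\mathbf 1^\top,\qquad \Theta\in\mathbb R^{\nu\times\nu}\text{ diagonal}.\tag{A.6}$$

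**Construction.** Index the occurrences of literals by $(\alpha,\mu)$, where $\alpha\in\{1,2,3\}$ is the position in clause $\mu$. Let $A$ be the $3\nu\times3\nu$ matrix whose entry is one for opposite literals and zero otherwise. Write $A_{\alpha\alpha'}$ for its $\nu\times\nu$ blocks, and put $\Delta=\mathbf 1\mathbf 1^\top-I_3$.

Take fifteen layers, numbered $0,\dots,14$, each a copy of $\mathbb R^3\otimes\mathbb R^N$. Each layer has three coordinate groups, indexed by $\alpha$. Define a symmetric matrix $B$ by the layer blocks
$$\begin{aligned}
B_{aa}=B_{0a}&=\Delta\otimes I_N&&(0\le a\le14),\\
B_{14,j}&=\Delta\otimes T_j&&(1\le j\le12),\\
B_{14,13}&=A\otimes I_\Omega,
\end{aligned}$$
together with their transposes. All other blocks are zero. Then $g=45$, $m=45N$, and the absolute row sums of $B$ are bounded by an absolute constant. Apply Lemma 1 with $k=15N$.

**Satisfiable formulas.** Choose a true literal $\alpha(\mu)$ in each clause. The coordinates $(\alpha(\mu),\mu,\omega)$ in all layers span an admissible subspace. Indeed, $\Delta$ has zero diagonal, each $T_j$ preserves $\mu$, and no two chosen literals are opposite. Hence $\operatorname{RSS}(X,S)=\tau$.

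**From scores to an assignment.** Take any scores, with excess $\mathcal E$, and use $\approx$ as in the proof of Lemma 1. Let $\Pi_\alpha^a$ be the block of $\Pi$ in layer $a$ and position $\alpha$. Expanding the squares gives
$$\sum_a\Big\|I-\sum_\alpha\Pi_\alpha^a\Big\|_F^2=k-\operatorname{tr}\Pi+\sum_a\sum_{\alpha\ne\alpha'}\|\Pi_\alpha^a\Pi_{\alpha'}^a\|_F^2=O(\mathcal E).$$
Suppose $B_{aa'}=\Delta\otimes T$. Then $\Pi_\alpha^aT\Pi_{\alpha'}^{a'}\approx0$ for $\alpha\ne\alpha'$, and consequently
$$\Pi_\alpha^aT\approx\Pi_\alpha^aT\Pi_\alpha^{a'}\approx T\Pi_\alpha^{a'}.$$
The blocks $B_{0a}$ thus give $\Pi_\alpha^a\approx\Pi_\alpha^0$ for all $a$. Writing $\Pi_\alpha=\Pi_\alpha^0$ and using the blocks of layer 14, we obtain
$$T_j\Pi_\alpha T_j^\top\approx\Pi_\alpha,\qquad \sum_\alpha\Pi_\alpha\approx I,\qquad \Pi_\alpha(A_{\alpha\alpha'}\otimes I_\Omega)\Pi_{\alpha'}\approx0.\tag{A.7}$$

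Apply (T) to the conjugation action on $N\times N$ matrices with the Frobenius norm. It gives $\Pi_\alpha\approx\overline\Pi_\alpha$, where $\overline\Pi_\alpha$ is the average of the conjugates of $\Pi_\alpha$ under the finite group generated by the $T_j$. This average has spectral norm at most one, so the last two relations in (A.7) also hold for the $\overline\Pi_\alpha$.

By (A.6), $\overline\Pi_\alpha$ acts on $\mathbb R^\nu\otimes\mathbf 1^\perp$ as $\operatorname{diag}(\theta_{\alpha\mu})_\mu\otimes I$ for some numbers $\theta_{\alpha\mu}$. This subspace is also invariant under $A_{\alpha\alpha'}\otimes I_\Omega$. Restricting the two relations to it and dividing by $|\Omega|-1$ gives
$$\sum_\mu\Big(1-\sum_\alpha\theta_{\alpha\mu}\Big)^2+\sum_{(\alpha,\mu),(\alpha',\mu')\text{ opposite}}\theta_{\alpha\mu}^2\theta_{\alpha'\mu'}^2=O(\mathcal E/|\Omega|).$$

In each clause, choose a literal with $\theta_{\alpha\mu}\ge1/4$ if one exists. A clause with no such literal contributes at least $1/16$ to the first sum. A pair of opposite chosen literals contributes at least $1/256$ to the second. Discard all clauses involved in either event. The remaining chosen literals can be made true simultaneously, so some assignment violates only $O(\mathcal E/|\Omega|)$ clauses.

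**The gap.** If every assignment violates at least $\eta\nu$ clauses, then all scores have $\mathcal E\ge c_0m$ for an absolute constant $c_0>0$. Since $\|X\|_F^2=O(n_0m)$, there is an absolute $\delta>0$ with
$$\operatorname{RSS}(X,S)\ge\tau+3\delta\|X\|_F^2.$$
An approximation of the explained proportion to within $\delta$ therefore distinguishes the two cases in (F). $\square$

## References

Abrahamsen, M., Adamaszek, A. and Miltzow, T. (2022). The art gallery problem is $\exists\mathbb R$-complete. *J. ACM* 69.

Bei, X., Chen, S., Guan, J., Qiao, Y. and Sun, X. (2021). From independent sets and vertex colorings to isotropic spaces and isotropic decompositions. *SIAM J. Comput.* 50.

Bolla, M., Michaletzky, G., Tusnády, G. and Ziermann, M. (1998). Extrema of sums of heterogeneous quadratic forms. *Linear Algebra Appl.* 269.

Ershov, M. and Jaikin-Zapirain, A. (2010). Property (T) for noncommutative universal lattices. *Invent. Math.* 179.

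Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. *J. ACM* 45.

Gaynanova, I. and Li, G. (2017). Structural learning and integrative decomposition of multi-view data. arXiv:1707.06573.

Gilman, K., Burer, S. and Balzano, L. (2022). A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold. arXiv:2205.13653.

Grigoriev, D. and Pasechnik, D. (2005). Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Comput. Complexity* 14.

Kassabov, M. (2007). Universal lattices and unbounded rank expanders. *Invent. Math.* 170.

Lai, Z., Lim, L.-H. and Tang, T. (2025). Stiefel optimization is NP-hard. arXiv:2507.02839.

Lai, Z., Lim, L.-H. and Ye, K. (2024). Grassmannian optimization is NP-hard. arXiv:2406.19377.

Lock, E., Hoadley, K., Marron, J. and Nobel, A. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Ann. Appl. Stat.* 7.

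Mnëv, N. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346.

Prothero, J. et al. (2022). Data integration via analysis of subspaces (DIVAS). arXiv:2212.00703.

Reineke, M. (2013). Every projective variety is a quiver Grassmannian. *Algebr. Represent. Theory* 16.

Rodman, L. and Šemrl, P. (2011). Neutral subspaces of pairs of symmetric/skewsymmetric real matrices. *Electron. J. Linear Algebra* 22.

Schaefer, M., Cardinal, J. and Miltzow, T. (2024). The existential theory of the reals as a complexity class: a compendium. arXiv:2407.18006.

Tang, T., Khoo, Y., Lai, Z. and Lim, L.-H. (2026). Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time. arXiv:2611.37748.

Tunçel, L., Vavasis, S. and Xu, J. (2022). Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678.

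Yi, S., Wong, R. and Gaynanova, I. (2022). Hierarchical nuclear norm penalization for multi-view data. arXiv:2206.12891.
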